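\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem*{lemma*}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\PP}{\mathcal{P}_2}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1\,|\,#2\rangle}

\begin{document}

\title{Strongly Gaussian processes and their free sums with the free
Gaussian process: a proof without cumulants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The aim of this note is a short proof of a theorem of M.~Bo\.zejko and
W.~Bo\.zejko. Let $G$ be a generalized Gaussian process whose function $t$ on
pair-partitions is normalized and strongly multiplicative, and let $G_0$ be a
free Gaussian process, free from $G$. The theorem says that, for
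$0\le b\le 1$, the process $\sqrt b\,G+\sqrt{1-b}\,G_0$ is generalized Gaussian
with the strongly multiplicative function $b^{H(V)}t(V)$, where $H(V)$ is the
number of crossed blocks of $V$.

The proof needs only the definition of freeness and inclusion--exclusion. It
also shows that the sum of two free normalized strongly Gaussian processes is
strongly Gaussian.
\end{abstract}

\noindent{\it MSC:} primary 46L54; secondary 05A18

\medskip
\noindent{\bf Keywords:} Generalized Gaussian processes; Pair-partitions;
Freeness; Inclusion--exclusion

\section{Introduction}

We give an elementary proof of the main theorem of M.~Bo\.zejko and
W.~Bo\.zejko \cite[Theorem~3]{B-B}, under its original hypotheses. It computes
all moments of $\sqrt b\,G+\sqrt{1-b}\,G_0$, $0\le b\le1$, where $G$ is a
normalized strongly Gaussian process and $G_0$ is a free Gaussian process, free
from $G$.

The proof in \cite{B-B} passes from moments to free cumulants and back. It
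sorts pair-partitions by their connected components, identifies the cumulants
of $G$ by M\"obius inversion on the lattice of non-crossing partitions, and
applies Speicher's theorem that mixed cumulants of free families vanish. One
could start instead from the formula for mixed moments in terms of the Kreweras
complement \cite[Lecture~14]{N-S}, but that formula is derived there from the
same theory.

None of these tools is used here, and the proof of the theorem quotes no
outside result. Its one combinatorial observation is the following. Colour a
row of points with two colours, and pair points of equal colour so that pairs
of different colours never cross. Then some maximal one-coloured interval is
paired within itself. Inclusion--exclusion turns this into the very identity
that defines freeness. The weight $b^{H(V)}$ is then read off block by block:
a crossed block contributes $b$, and any other block contributes $b+(1-b)=1$.

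Two earlier works are close to this argument. The formula in our Lemma is the
case $q=0$ of Gu\c{t}\u{a}'s $q$-product of generalized Brownian motions
\cite{G}, which is known to give the free product; we follow the account of it
by Merberg \cite{M}. The idea that centring a factor removes the pairings in
which it is paired with itself is familiar from the proof of asymptotic
freeness of Gaussian random matrices; see Mingo and Speicher
\cite[Chapter~1]{M-S}. We claim neither the formula nor that idea as new. The
point of this note is that strong multiplicativity is all that the idea needs,
so that it proves the whole theorem directly.

The note is arranged as follows. Section~2 fixes the notation for
pair-partitions, and Section~3 recalls the processes and the known special
cases. The theorem is proved in Section~4. In Section~5 the same argument
answers Problem~1 of \cite{B-B}.

\section{Definitions and two facts on pair-partitions}

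For a finite set $S\subset\mathbb N$, let $\PP(S)$ be the set of partitions of
$S$ into blocks $(i,j)$, $i<j$, and put $\PP(k)=\PP(\{1,\dots,k\})$. If $|S|$
is odd, then $\PP(S)$ is empty. Blocks $(i,j)$ and $(i',j')$ \emph{cross} each
other if $i<i'<j<j'$. Functions $t$ on pair-partitions are complex-valued,
depend only on the relative order of the points, and satisfy $t(\emptyset)=1$.

\begin{definition}
A block of $V$ is a \emph{singleton} if no block of $V$ crosses it, and is
\emph{crossed} otherwise. We write $h(V)$ for the number of singletons and
$H(V)=|V|-h(V)$ for the number of crossed blocks.
\end{definition}

An \emph{interval} of $S$ is a set of consecutive elements of $S$. It is
\emph{closed} for $V\in\PP(S)$ if it is a union of blocks of $V$. A block
inside a closed interval crosses no block outside it. For example,
$V=\{(1,5),(2,6),(3,4)\}$ has the closed interval $\{3,4\}$, and $H(V)=2$.

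\begin{definition}[cf.\ \cite{B-Sp}]
A function $t$ is \emph{normalized} if $t(\{(1,2)\})=1$. It is
\emph{strongly multiplicative} if
\[
t(V)=t(V|_R)\,t(V|_{S\setminus R})
\]
whenever $R$ is a closed interval for $V\in\PP(S)$.
\end{definition}

\noindent Facts:
\begin{enumerate}
\item[($\alpha$)] If $t$ is normalized and strongly multiplicative, then
$t(V)=1$ for every non-crossing $V$. Indeed, a shortest block of $V$ is a
closed interval, so the blocks can be removed one by one.
\item[($\beta$)] If no block of $V_1$ crosses a block of $V_2$, then
$H(V_1\,\dot\cup\,V_2)=H(V_1)+H(V_2)$. So $b^{H}$ is normalized and strongly
multiplicative (we put $0^0=1$).
\end{enumerate}

\section{Generalized Gaussian processes and examples}

Let $\mathcal A$ be a unital $*$-algebra with a state $\varepsilon$, which need
not be a trace. Let $\HH$ be a real Hilbert space of any dimension.

\begin{definition}
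Self-adjoint elements $G(f)\in\mathcal A$, $f\in\HH$, form a \emph{generalized
Gaussian process with function $t$} if, for all $k$ and all
$f_1,\dots,f_k\in\HH$,
\[
\varepsilon\big(G(f_1)\cdots G(f_k)\big)
=\sum_{V\in\PP(k)}t(V)\prod_{(i,j)\in V}\ip{f_i}{f_j}.
\]
The process is \emph{normalized} if $t$ is normalized, and \emph{strongly
Gaussian} if $t$ is strongly multiplicative.
\end{definition}

This formula includes the vanishing of odd moments and the invariance of
moments under orthogonal maps of $\HH$. A function $t$ is \emph{positive
definite} if such a process exists with $\HH$ infinite-dimensional.

The classical Gaussian process has $t\equiv1$. The \emph{free Gaussian process}
$G_0$ has $t=1$ on non-crossing pair-partitions and $t=0$ on the others.
Buchholz \cite{Buch} proved that $b^{H}$, which interpolates between these two
functions, is positive definite for $0\le b\le 1$. The statistic $h$ comes from
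the work of Bryc, Dembo and Jiang on random Markov matrices. They showed
\cite[Proposition~A.5]{B-D-J} that $\sum_{V\in\PP(2n)}2^{h(V)}$ is the moment
of order $2n$ of the free convolution of the standard normal and semicircle
laws.

\begin{definition}[Voiculescu]
Two families of self-adjoint elements of $\mathcal A$ are \emph{free} if
\[
\varepsilon\big((a_1-\varepsilon(a_1))\cdots(a_r-\varepsilon(a_r))\big)=0
\]
whenever $a_1,\dots,a_r$ are taken alternately from the two unital algebras
that the families generate.
\end{definition}

\section{The main theorem}

\begin{theorem}[{\cite[Theorem~3]{B-B}}]\label{main}
Let $G$ be a normalized strongly Gaussian process with function $t$, and let
$G_0$ be a free Gaussian process, free from $G$. Then for $0\le b\le1$
\[
X_b(f)=\sqrt b\;G(f)+\sqrt{1-b}\;G_0(f),\qquad f\in\HH,
\]
is a normalized strongly Gaussian process with function $b^{H}t$. Thus, for all
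$k$ and all $f_1,\dots,f_k\in\HH$,
\begin{equation}\label{goal}
\varepsilon\big(X_b(f_1)\cdots X_b(f_k)\big)
=\sum_{V\in\PP(k)}b^{H(V)}\,t(V)\prod_{(i,j)\in V}\ip{f_i}{f_j}.
\end{equation}
\end{theorem}

We first compute the mixed moments of $G_1=G$ and $G_0$. Fix $f_1,\dots,f_k$
and put
\[
w(V)=t(V)\prod_{(i,j)\in V}\ip{f_i}{f_j}.
\]
Fix also a colouring $c:\{1,\dots,k\}\to\{0,1\}$, and let
$S\subseteq\{1,\dots,k\}$. Call $V\in\PP(S)$ \emph{admissible} if each block
joins two points of the same colour, and each block of colour $0$ is a
singleton. Set
\[
g_S=\prod_{i\in S}G_{c(i)}(f_i),\qquad
m(S)=\sum_{V\in\PP(S)\ \text{admissible}}w(V),
\]
where the product is taken in increasing order of $i$.

\begin{lemma*}
Under the hypotheses of Theorem~\ref{main}, $\varepsilon(g_S)=m(S)$ for every
$S$.
\end{lemma*}

\begin{proof}
We use induction on $|S|$. If $S$ is empty or has only the colour $1$, the
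claim is the definition of $G$. If $S$ has only the colour $0$, admissible
means non-crossing, and by ($\alpha$) the claim is the definition of $G_0$.

Otherwise cut $S$ into its maximal one-coloured intervals $R_1<\dots<R_r$,
$r\ge2$, which we call \emph{runs}. For $J\subseteq\{1,\dots,r\}$ put
$S_J=S\setminus\bigcup_{p\in J}R_p$.

\smallskip
\noindent$1^\circ$ \emph{Every admissible $V\in\PP(S)$ has a closed run.}
This is clear if no block joins two different runs. Otherwise take such a block
$(i,j)$ with $j-i$ minimal, and let $R$ be the run immediately after that of
$i$. The colour of $R$ differs from $c(i)=c(j)$, so $R$ lies strictly between
$i$ and $j$. A block joining $R$ to another run could not cross $(i,j)$,
because one of these two blocks has colour $0$. It would therefore lie inside
$(i,j)$, contrary to minimality. So $R$ is closed.

\smallskip
\noindent$2^\circ$ Consider the admissible $V\in\PP(S)$ for which all $R_p$,
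$p\in J$, are closed. They are exactly the unions of one admissible
pair-partition of $S_J$ and one of each $R_p$, $p\in J$, since such pieces
never cross each other. By strong multiplicativity, their weights $w(V)$ add up
to $m(S_J)\prod_{p\in J}m(R_p)$. Hence $1^\circ$ and inclusion--exclusion give
\begin{equation}\label{comb}
0=\sum_{\substack{V\in\PP(S)\ \text{admissible}\\ \text{no run is closed}}}w(V)
=\sum_{J}(-1)^{|J|}\,m(S_J)\prod_{p\in J}m(R_p).
\end{equation}

\noindent$3^\circ$ The colours of the runs alternate, so the definition of
freeness gives
\begin{equation}\label{free}
0=\varepsilon\Big(\prod_{p=1}^r\big(g_{R_p}-\varepsilon(g_{R_p})\big)\Big)
=\sum_{J}(-1)^{|J|}\,\varepsilon(g_{S_J})\prod_{p\in J}\varepsilon(g_{R_p}).
\end{equation}
By induction, the terms of \eqref{comb} and \eqref{free} with $J\ne\emptyset$
agree. So the terms with $J=\emptyset$ agree too, and these are $m(S)$ and
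$\varepsilon(g_S)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Put $\lambda_1=\sqrt b$ and $\lambda_0=\sqrt{1-b}$. Expand the product over all
colourings $c$, apply the Lemma, and exchange the two sums:
\[
\varepsilon\big(X_b(f_1)\cdots X_b(f_k)\big)
=\sum_{V\in\PP(k)}w(V)\sum_{c:\ V\ \text{admissible}}\ \prod_{i=1}^k\lambda_{c(i)}.
\]
In the inner sum the blocks of $V$ are coloured independently. A crossed block
must have colour $1$ and contributes the factor $b$. A singleton may have
either colour and contributes $b+(1-b)=1$. So the inner sum is $b^{H(V)}$,
which proves \eqref{goal}. The elements $X_b(f)$ are self-adjoint, and $b^Ht$
is normalized and strongly multiplicative by ($\beta$).
\end{proof}

\begin{remark}
Strong multiplicativity may also be stated as
$t(V_1\,\dot\cup\,V_2)=t(V_1)t(V_2)$ for all $V_1,V_2$ that do not cross each
other. The proof covers this formulation too: it uses only the case of closed
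intervals, and by ($\beta$) the property passes from $t$ to $b^Ht$.
\end{remark}

\begin{corollary}[\cite{Buch}]
For $0\le b\le1$ the function $b^{H}$ is positive definite.
\end{corollary}

\begin{proof}
Any two unital $*$-algebras with states have state-preserving embeddings, with
free images, into one unital $*$-algebra with a state \cite[Lecture~6]{N-S}.
Embed the classical and the free Gaussian process in this way, and apply
Theorem~\ref{main} with $t\equiv1$.
\end{proof}

In the same setting, let $\|f\|=1$. The moment of order $2n$ of
$G(f)+G_0(f)=\sqrt2\,X_{1/2}(f)$ is
$\sum_{V\in\PP(2n)}2^{n-H(V)}=\sum_{V\in\PP(2n)}2^{h(V)}$. This is the formula
of Bryc, Dembo and Jiang.

\section{A question on free sums}

Problem~1 of \cite{B-B} asks whether the sum of two free strongly Gaussian
processes is strongly Gaussian. A positive answer can be deduced from
Gu\c{t}\u{a}'s product, or from free cumulants. The argument above gives it
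directly.

\begin{proposition}
Let $G_1,G_2$ be normalized strongly Gaussian processes with functions
$t_1,t_2$, free from each other. Then $Z=G_1+G_2$ is a strongly Gaussian
process (not normalized), with function
\[
t_Z(V)=\sum t_1(V_1)\,t_2(V_2).
\]
The sum is over all ordered splittings $V=V_1\,\dot\cup\,V_2$, empty parts
allowed, in which no block of $V_1$ crosses a block of $V_2$.
\end{proposition}

\begin{proof}
Use the colours $1$ and $2$. Now call $V$ admissible if each block joins points
of the same colour and blocks of different colours do not cross. In $w(V)$
replace $t(V)$ by $t_1(V_1)t_2(V_2)$, where $V_a$ consists of the blocks of
colour $a$.

The Lemma remains true. The one-coloured case is the hypothesis on $G_1$ and
$G_2$. Step $1^\circ$ needed only that blocks of different colours do not
cross. Step $2^\circ$ holds because a closed run of colour $a$ is a closed
interval for $V_a$. Step $3^\circ$ is unchanged. Summing over all colourings
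shows that $Z$ is generalized Gaussian with function $t_Z$.

Finally, let $R$ be a closed interval for $V\in\PP(S)$. A splitting of $V$
amounts to a splitting of $V|_R$ together with one of $V|_{S\setminus R}$. The
points of $V_a$ lying in $R$ form a closed interval for $V_a$, possibly empty,
so each $t_a(V_a)$ factorizes accordingly. Hence
$t_Z(V)=t_Z(V|_R)\,t_Z(V|_{S\setminus R})$.
\end{proof}

\end{document}
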